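# Telescoping Higher-order Count Sketch: Optimal Variance for Every Input from Few Modewise Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order count sketch (HCS) compresses an order-$l$ tensor one mode at a time, so that tensor operations can be carried out on the compressed data. With $c$ counters, it matches the variance $\|u\|_2^2/c$ of count sketch on well-spread inputs, but its worst-case variance is $\|u\|_2^2/c^{1/l}$. In this paper, we remove the assumption on the input. We combine correlated HCS blocks of different shapes so that the collisions along fibers and slices cancel. For every fixed $\varepsilon>0$, only $c^{\varepsilon}$ blocks of total size $c$ give unbiased estimates with variance $O(\|u\|_2^2/c)$ for every $u$.

We also prove matching lower bounds, which allow arbitrary matrices and nonlinear decoders. With $K$ blocks, $\log^{l-1}c\le K\le c$, the optimal worst-case mean squared error is

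$$\Theta\Big(\frac{\|u\|_2^2}{c}\Big(\frac{\log c}{\log(2K/\log^{l-1}c)}\Big)^{2(l-1)}\Big)$$

whenever the sketch is polynomially smaller than the input. For a constant number of blocks we determine the exact exponent of $c$. The new sketch keeps the small hash tables of HCS and its rules for tensor products, contractions and Tucker tensors.

## 1 Introduction

A sketch replaces a large array by a short random summary from which its entries can be estimated. Count sketch (CS) (Charikar et al., 2002) uses $c$ counters and estimates each entry of $u\in\mathbb R^d$ with variance at most $\|u\|_2^2/c$. It ignores any tensor structure in $u$.

Shi and Anandkumar (2019) introduced HCS to use that structure. They view $u$ as an order-$l$ tensor and hash each mode into $m$ buckets, so that $c=m^l$. The sketch is a single modewise product, which we call a *block*. Their main theorem states that the resulting estimator is unbiased and that

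$$\operatorname{Var}(\hat u_i)=O\Big(\sum_{p=1}^l \frac{\Phi_p^2}{m^p}\Big),\tag{1}$$

where $\Phi_p$ is the largest norm of an order-$p$ subtensor obtained by fixing $l-p$ indices. The term $p=l$ is the CS variance. The other terms can be as large as $\|u\|_2^2/c^{1/l}$. Shi and Anandkumar suggest sorting and rearranging the entries. This needs further passes over the data, and it is not available when $u$ is given implicitly as a contraction or a Tucker tensor.

Tensor sketch (TS) (Pagh, 2013; Pham and Pagh, 2013) lies at the other extreme. It has the CS variance on every input, but in the Fourier basis it consists of $c$ separate blocks of size one. We ask how many blocks the CS variance really needs.

**Main contributions:** We introduce the telescoping higher-order count sketch (THCS). It removes all terms $p<l$ from (1), for every input, using $c^\varepsilon$ blocks (Theorem 3.1). It also has the tail guarantee of CS, in which the largest entries do not contribute to the error.

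We then show that the trade-off between blocks and variance is optimal up to constant factors for all $K\ge\log^{l-1}c$ (Theorem 3.2). In particular, $c^{\Omega(1)}$ blocks are necessary for variance $O(\|u\|_2^2/c)$, and any positive power of $c$ suffices. Theorem 3.3 settles the case of a constant number of blocks. For matrices, the optimal rate with $K$ blocks is $c^{-K/(K+1)}$.

*Table 1: Worst-case variance at total size $c$, for $\|u\|_2=1$ and fixed $l$.*

| Sketch | Blocks | Variance |
|---|---|---|
| HCS | $1$ | $c^{-1/l}$ |
| Mean of $K$ independent HCS | $K$ | $c^{-1}(c/K)^{1-1/l}$ |
| TS, fast count sketch | $c$ | $O(c^{-1})$ |
| THCS (optimal for this many blocks) | $O(\log^{l-1}c)$ | $O(c^{-1}\log^{2(l-1)}c)$ |
| THCS (optimal for this many blocks) | $c^\varepsilon$ | $O(\varepsilon^{-2(l-1)}c^{-1})$ |

**Related work:** Fast count sketch (Cao and Liu, 2021) was proposed as an improvement of HCS. It returns to a sum of hash functions and, like TS, has one block per counter. Ahle et al. (2020) and Heddes et al. (2026) improve the dependence on the order for inner products and tensor networks. We keep the order fixed and study the dependence on $c$ and $K$. For graph streams, Tang et al. (2016) hash rows and columns separately and use several aspect ratios to cope with skewed degrees.

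The closest recent result is due to Bringmann, Fischer and Nakos (2026). They obtain the CS tail guarantee for an $n\times n$ matrix from polylogarithmically many two-sided products. Their method first sketches every column, using $O(n\log^2 n)$ counters, and then chooses further products adaptively. Theorem 3.1 gives this guarantee without adaptivity, without the additive term in $n$, and for every order. Their decoder also locates the large entries quickly, a problem we do not consider.

Several of our tools are borrowed. Telescoping over shapes is the idea of Smolyak (1963), of the combination technique (Griebel et al., 1992), and of their randomized versions (Haji-Ali et al., 2016; Gnewuch and Wnuk, 2019). Used alone, it leaves a factor $\log^{2(l-1)}c$ in the variance. To remove that factor we take long telescoping steps and fold the oversized tables with a short hash sum, in a way that keeps the cancellation exact. Hash sums come from Pagh (2013), and their Walsh–Hadamard form is studied by Andersson and Karppa (2026). Our lower bound adds up almost orthogonal test vectors, one for each shape, following the idea of Roth (1954) in discrepancy theory.

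## 2 Preliminaries

Throughout, $l\ge2$, $d=n_1\cdots n_l$, and $u\in\mathbb R^d$ is indexed by $i=(i_1,\dots,i_l)\in[n_1]\times\dots\times[n_l]$. We write $u_{-\tau}$ for $u$ with its $\tau$ entries of largest magnitude set to zero. Logarithms have base 2, and $\mathbb N$ includes $0$. Implicit constants may depend on $l$. All hash and sign functions are uniform and pairwise independent.

**Definition 2.1 (Block).** A block is a map $u\mapsto u\times_1A_1\cdots\times_lA_l=(A_1\otimes\dots\otimes A_l)u$ with $A_k\in\mathbb R^{m_k\times n_k}$. Its shape is $(m_1,\dots,m_l)$ and its size is $m_1\cdots m_l$. It is an *HCS block* if each $A_k$ is a CS matrix, that is, $A_k(b,y)=s_k(y)\mathbf 1[h_k(y)=b]$ for a hash function $h_k$ and a sign function $s_k$.

**Definition 2.2 (Optimal error).** A $(K,c)$-sketch is a random family of at most $K$ blocks of total size at most $c$, drawn independently of $u$, together with a decoder. The shapes and matrices may have any joint distribution. The decoder knows them, and it may be nonlinear and biased. We let $V(K,c)$ be the infimum of all $v$ for which some $(K,c)$-sketch satisfies

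$$\mathbb E(\hat u_i-u_i)^2\le v\|u\|_2^2\qquad\text{for all }u\text{ and }i.$$

## 3 Telescoping higher-order count sketch on vector-valued data

**Telescoping higher-order count sketch (THCS).** The parameters are an integer $T\ge1$ and a power of two $q\ge2$. Let $G=\mathbb F_2^{\log q}$. We call its $q$ elements *digits*. For each mode $k$, draw the following functions on $[n_k]$, all independently:

- a hash function $h_k$ into $G^T$, whose first $b$ digits we denote by $h_{k,b}$;
- hash functions $f_{k,1},\dots,f_{k,l}$ into $G$;
- sign functions $s_k,s_{k,0},\dots,s_{k,T}$.

For $k\in[l]$ and $0\le t\le T$ we define a list $\mathcal L_{k,t}$ of triples $(w,\pi,\sigma)$. Here $w=\pm1$ is a weight, $\pi$ maps $[n_1]\times\dots\times[n_k]$ to $G^t$, and $\sigma$ maps the same set to $\{\pm1\}$.

The list $\mathcal L_{1,t}$ consists of $(1,h_{1,t},1)$. The list $\mathcal L_{k,0}$ consists of $(1,\text{constant},1)$. For $k\ge2$ and $t\ge1$, write an index as $(x,y)$ with $y\in[n_k]$, and put

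$$\phi(x)=\sum_{p<k}f_{p,k}(x_p),\qquad \psi(y)=f_{k,k}(y).$$

For all $a,b\ge0$ and all $(w,\pi,\sigma)\in\mathcal L_{k-1,a}$, the list $\mathcal L_{k,t}$ contains

$$\begin{aligned}
&\big(\;w,\ \ (\pi(x),\,h_{k,b}(y),\,\phi(x)+\psi(y)),\ \ \sigma(x)s_{k,b}(y)\big)&&\text{if }a+b=t-1,\\
&\big(-w,\ \ (\pi(x),\,h_{k,b}(y),\,\phi(x),\,\psi(y)),\ \ \sigma(x)s_{k,b}(y)\big)&&\text{if }a+b=t-2.
\end{aligned}\tag{2}$$

Let $s(i)=\prod_ks_k(i_k)$. THCS keeps one *table* $Y_j$ for each triple $(w_j,\pi_j,\sigma_j)$ in $\mathcal L_{l,T}$. Compression and recovery are given by

$$Y_j(z)=\sum_{i:\,\pi_j(i)=z}s(i)\sigma_j(i)u_i\quad(z\in G^T),\qquad\quad \hat u_i=s(i)\sum_jw_j\sigma_j(i)\,Y_j(\pi_j(i)).\tag{3}$$

For example, when $l=T=2$ there are three tables, with buckets $(h_{1,1},\phi+\psi)$, $(h_{2,1},\phi+\psi)$ and $(\phi,\psi)$. The first has too many collisions within rows, and the second has too many within columns. The third has exactly these collisions, and it is subtracted.

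**Theorem 3.1 (THCS recovery analysis).** *Let $v=(4T)^{l-1}q^{-T}$. For every $u\in\mathbb R^d$ and every index $i$, the following hold.*

1. *THCS has at most $(2T)^{l-1}$ tables of $q^T$ counters each. After an invertible linear transformation, it consists of at most $(2Tq)^{l-1}$ HCS blocks of the same total size.*
2. *$\mathbb E\hat u_i=u_i$ and $\operatorname{Var}(\hat u_i)\le v\|u\|_2^2$.*
3. *For each integer $1\le\tau\le1/(8v)$, we have $|\hat u_i-u_i|\le\|u_{-\tau}\|_2/\sqrt\tau$ with probability at least $3/4$.*
4. *Suppose the $s_k$ are 4-wise independent, and let $Y_j'$ be the tables of a second vector $u'$. Then $\sum_jw_j\langle Y_j,Y'_j\rangle$ has mean $\langle u,u'\rangle$ and variance at most $3^lv\|u\|_2^2\|u'\|_2^2$.*

**Remarks.** Put $c=(2T)^{l-1}q^T$. Then THCS has at most $(2T)^{l-1}c^{(l-1)/T}$ blocks, and

$$\operatorname{Var}(\hat u_i)\le(8T^2)^{l-1}\,\frac{\|u\|_2^2}{c}.$$

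For constant $T$, this is the last term of (1) alone, and an update or a query touches $O(1)$ counters. Each index of each mode stores $O(\log c)$ hash bits. For equal mode sizes the hash tables therefore take $O(d^{1/l})$ words, as in HCS.

Alternatively, take $q=2$ and the least $T$ with $v\le1/(8\tau)$, where $\tau\ge2$. The median of $O(\log d)$ independent copies then satisfies $\|\hat u-u\|_\infty\le\|u_{-\tau}\|_2/\sqrt\tau$ with high probability. It uses $O(\log^{l-1}\tau\,\log d)$ non-adaptive blocks of total size $O(\tau\log^{2(l-1)}\tau\,\log d)$.

The next theorem shows that the factor $T^{2(l-1)}$ cannot be avoided.

**Theorem 3.2 (Optimal trade-off).** *Fix $0<\eta<1$ and let $n_1=\dots=n_l$. Suppose that $c$ is sufficiently large and $c\le d^{1-\eta}$. Put $L=\log c$. The following hold with constants depending only on $l$ and $\eta$.*

*(a) If $L^{l-1}\le K\le c$, then*

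$$V(K,c)=\Theta\Big(\frac1c\Big(\frac{L}{\log(2K/L^{l-1})}\Big)^{2(l-1)}\Big).$$

*(b) If $1\le K\le L^{l-1}$, then, for a constant $\delta_0>0$,*

$$\delta_0\,\frac{K^2}{c}\,c^{\,\delta_0K^{-1/(l-1)}}\le V(K,c)\le16^l\,\frac{K^2}{c}\,c^{\,(l-1)K^{-1/(l-1)}}.$$

*The upper bounds hold for all mode sizes. They are attained by HCS blocks with an unbiased linear decoder.*

For constant $K$ we can identify the exponent. Define

$$\theta_l(K)=\max_{p_1,\dots,p_K}\ \min_{J_1\sqcup\dots\sqcup J_l=[K]}\ \sum_{k=1}^l\max_{j\in J_k}p_{jk},$$

where each $p_j\in\mathbb R^l$ is a probability vector and an empty maximum is $0$.

**Theorem 3.3 (A constant number of blocks).** *Fix $l$ and $K$. If $c\ge2$ and $n_1=\dots=n_l\ge4lc$, then $V(K,c)=\Theta(c^{-\theta_l(K)})$. Moreover, $\theta_l(1)=1/l$ and $\theta_2(K)=K/(K+1)$.*

Thus no choice of matrices or decoder improves the worst case of (1) with a single block. For matrices, a second block already improves $c^{-1/2}$ to $c^{-2/3}$. All proofs are in Appendix B.

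## 4 Telescoping higher-order count sketch on tensors

We now check that the tensor rules of Shi and Anandkumar (2019) carry over. In this section $c$ is the size of THCS and $K$ is its number of blocks. In each case, parts 1–3 of Theorem 3.1 apply to the result of the operation, however its entries are distributed.

### 4.1 Tensor product

Let $\mathcal A\otimes\mathcal B$ be the Kronecker product of two order-$l$ tensors, so that each of its modes is indexed by pairs.

**Lemma 4.1.** *Sketch $\mathcal A$ and $\mathcal B$ independently with the same $q$ and $T$. Convolving corresponding tables over $G^T$ gives a THCS of $\mathcal A\otimes\mathcal B$, in $O(c\log c)$ operations.*

### 4.2 Tensor contraction

**Lemma 4.2.** *Let $\mathcal C=\mathcal A\mathcal B$ be a contraction. Each block of the THCS of $\mathcal C$ is obtained by applying its matrices to the free modes of $\mathcal A$ and $\mathcal B$ and then contracting.*

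The sketch is therefore computed by $K$ dense matrix products whose outputs have $c$ entries in total. Some of the shapes are unbalanced, so the sketched operands can be larger than those of a balanced HCS.

### 4.3 Tucker-form tensor

**Lemma 4.3.** *Let $\mathcal T=\mathcal G\times_1U_1\cdots\times_lU_l$ with $U_k\in\mathbb R^{n\times r}$. The blocks of its THCS can be computed in $O(K(nr+r^{l+1})+cr)$ operations.*

**Baseline TS operation.** Evaluating the core separately at each of the $c$ frequencies of TS takes order $cr^l$ operations. With $K=c^\varepsilon$, THCS has the same variance up to a constant, and the term linear in $c$ drops to $cr$.

## 5 Conclusion and future work

We have shown that $c^\varepsilon$ correlated HCS blocks reach the accuracy of count sketch on every input, and that $c^{o(1)}$ blocks of any kind do not. Some questions remain open. Our constants grow at least exponentially with the order. The exponents in Theorem 3.2(b) match only up to a constant factor. We have not determined the optimal error when $c=d^{1-o(1)}$ or when the blocks may be chosen adaptively. We have also not evaluated THCS experimentally.

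## Appendix A: Algorithms

**Algorithm 1 (THCS).**

1. *Initialize.* Draw the hash functions, build $\mathcal L_{l,T}$ by (2), and set all tables to zero.
2. *Compress.* For each nonzero $u_i$ and each table $j$, add $s(i)\sigma_j(i)u_i$ to $Y_j(\pi_j(i))$.
3. *Decompress.* Given $i$, return $s(i)\sum_jw_j\sigma_j(i)Y_j(\pi_j(i))$.
4. *Convert.* To pass between tables and blocks, apply the Walsh–Hadamard transform or its inverse along the shared digits defined in Appendix B.1. This takes $O(c\log q)$ operations.

## Appendix B: Proofs of the theorems and lemmas

### B.1 Analysis of the THCS approximation error

All our estimators have the form

$$\hat u_i=\sum_{i'}s(i)s(i')\,\kappa(i,i')\,u_{i'},$$

where the *kernel* $\kappa$ is independent of $s$ and satisfies $\kappa(i,i)=1$. Since $\mathbb E\,s(i')s(i'')=\mathbf 1[i'=i'']$, such an estimator satisfies

$$\mathbb E\hat u_i=u_i,\qquad\operatorname{Var}(\hat u_i)=\sum_{i'\ne i}\mathbb E[\kappa(i,i')^2]\,u_{i'}^2.\tag{4}$$

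The kernel of (3) is $\kappa_{l,T}$, where

$$\kappa_{k,t}(i,i')=\sum_{(w,\pi,\sigma)\in\mathcal L_{k,t}}w\,\sigma(i)\sigma(i')\,\mathbf 1[\pi(i)=\pi(i')].$$

**Lemma B.1.** *We have $\kappa_{k,t}(i,i)=1$, and $\mathbb E\,\kappa_{k,t}(i,i')^2\le(4T)^{k-1}q^{-t}$ for $i\neq i'$.*

*Proof.* The cases $k=1$ and $t=0$ are immediate. We use induction on $k$. Write $i=(x,y)$ and $i'=(x',y')$. Put $\kappa_a=\kappa_{k-1,a}(x,x')$ for $a\ge0$, and $\kappa_{-1}=0$. Put also

$$\begin{aligned}
\gamma_b&=s_{k,b}(y)s_{k,b}(y')\,\mathbf 1[h_{k,b}(y)=h_{k,b}(y')],\\
\alpha&=\mathbf 1[\phi(x)+\psi(y)=\phi(x')+\psi(y')],\\
\beta&=\mathbf 1[\phi(x)=\phi(x'),\ \psi(y)=\psi(y')].
\end{aligned}$$

The three families $(\kappa_a)_a$, $(\gamma_b)_b$ and $(\alpha,\beta)$ are independent, because they use different hash functions. By (2),

$$\kappa_{k,t}(i,i')=\sum_{b=0}^{t-1}\gamma_b\,(\alpha\kappa_{t-1-b}-\beta\kappa_{t-2-b}).\tag{5}$$

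*Case $x=x'$.* Here $\alpha=\beta$ and $\kappa_a=1$ for all $a\ge0$, so (5) equals $\alpha\gamma_{t-1}$. This is $1$ if $y=y'$. Otherwise its second moment is $q^{-1}q^{-(t-1)}$.

*Case $x\ne x'$ and $y=y'$.* Here $\alpha=\beta$ and $\gamma_b=1$, so (5) telescopes to $\alpha\kappa_{t-1}$. The digit $\phi(x)-\phi(x')$ is uniform, so $\mathbb E\alpha=1/q$. The second moment is at most $(4T)^{k-2}q^{-t}$.

*Case $x\ne x'$ and $y\ne y'$.* Here $\mathbb E\alpha=q^{-1}$, $\mathbb E\beta=q^{-2}$ and $\mathbb E\gamma_b\gamma_{b'}=q^{-b}\mathbf 1[b=b']$. The second moment of (5) is therefore at most

$$\sum_{b=0}^{t-1}2q^{-b}\big(q^{-1}\mathbb E\kappa_{t-1-b}^2+q^{-2}\mathbb E\kappa_{t-2-b}^2\big)\le4t\,(4T)^{k-2}q^{-t}.\qquad\square$$

**Proof of Theorem 3.1.** *Part 1.* Rule (2) uses at most $2T$ pairs $(a,b)$, so $|\mathcal L_{l,T}|\le(2T)^{l-1}$.

Each application of (2) adds one digit of the form $\phi+\psi$ or $\phi$. Call these digits *shared*. A table has $g\le l-1$ shared digits, and each is a sum of functions of single modes. Every other digit depends on one mode only, and we call it *local*.

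Write $\pi=(\pi^{\rm loc},\pi^{\rm sh})$. For each of the $q^g$ characters $\chi:G^g\to\{\pm1\}$,

$$\sum_{z'\in G^g}\chi(z')\,Y(z,z')=\sum_{i:\,\pi^{\rm loc}(i)=z}s(i)\sigma(i)\chi(\pi^{\rm sh}(i))\,u_i.$$

The sign on the right is a product of functions of single modes. Its factor in mode $k$ is $s_k$ times a function independent of $s_k$, so this factor is again a uniform, pairwise independent sign function. The right side is thus an HCS block, whose hash function in mode $k$ consists of the local digits of that mode. The transformation is invertible and turns the table into $q^g\le q^{l-1}$ blocks.

*Part 2* follows from (4) and Lemma B.1.

*Part 3.* The kernel takes integer values, so $\Pr(\kappa(i,i')\ne0)\le v$ for $i'\ne i$. With probability at least $1-\tau v\ge7/8$, none of the $\tau$ largest entries contributes to the error. The contribution of the other entries has second moment at most $v\|u_{-\tau}\|_2^2$. By Chebyshev's inequality, its magnitude exceeds $\|u_{-\tau}\|_2/\sqrt\tau$ with probability at most $\tau v\le1/8$.

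*Part 4.* We follow the usual argument for product signs (Braverman et al., 2010; Avron et al., 2014). For every $x$,

$$\mathbb E\langle s,x\rangle^4\le3^l\|x\|_2^4.$$

To see this, write $\langle s,x\rangle=\sum_ys_l(y)Z_y$. Its fourth moment is at most $3\,\mathbb E(\sum_yZ_y^2)^2\le3(\sum_y(\mathbb EZ_y^4)^{1/2})^2$, and induction on $l$ applies.

The error of the estimator is $\sum_{i\ne i'}s(i)s(i')\kappa(i,i')u_iu'_{i'}$, which has mean zero. A product of four values of $s$ has expectation $0$ or $1$. A product of two off-diagonal values of $\kappa$ has expectation at most $v$ in magnitude, by Cauchy–Schwarz. Taking absolute values entrywise, the variance is at most

$$v\,\mathbb E\big[\langle s,|u|\rangle^2\langle s,|u'|\rangle^2\big]\le3^lv\|u\|_2^2\|u'\|_2^2.\qquad\square$$

### B.2 Upper bounds for a given number of blocks

From now on $\nu=l-1$. For a nonnegative vector $y$ we write $|y|=\sum_ky_k$. The next lemma is the combination technique applied to nested hash functions.

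**Lemma B.2.** *Let $b_1,\dots,b_K\in\mathbb N^l$ and $\mathcal D=\{y\in\mathbb N^l:y\le b_j\text{ for some }j\}$. Let $\mathcal Z\subset\mathbb R_{\ge0}^l$ be a finite set such that every $y\in\mathbb N^l\setminus\mathcal D$ satisfies $y\ge z$ for some $z\in\mathcal Z$. Then $K$ HCS blocks of total size $\sum_j2^{|b_j|}$ give an unbiased estimator with variance at most $8^l\sum_{z\in\mathcal Z}2^{-|z|}\,\|u\|_2^2$.*

*Proof.* Let $h_k$ hash mode $k$ to strings of $b_*=\max_{j,k}b_{jk}$ bits. For $y\in\mathcal D$, let $H_y$ be the HCS that uses the signs $s_k$ and the first $y_k$ bits of $h_k$. We store $H_{b_1},\dots,H_{b_K}$. Every other $H_y$ is obtained from one of these by adding counters.

Fix $i$ and $i'$. Let $g_k(a)$ indicate that $h_k(i_k)$ and $h_k(i'_k)$ agree in their first $a$ bits, and put $g_k(-1)=0$. The usual estimator from $H_y$ has kernel $\prod_kg_k(y_k)$. Hence a fixed linear combination of these estimators has kernel

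$$\kappa(i,i')=\sum_{y\in\mathcal D}\prod_k\big(g_k(y_k)-g_k(y_k-1)\big).$$

Let $F=\{k:i_k\ne i'_k\}$. For $k\in F$, let $\lambda_k$ be the first position at which the two strings differ, or $b_*+1$ if there is none. For $k\notin F$, put $\lambda_k=0$. For $0\le a\le b_*$,

$$g_k(a)-g_k(a-1)=\mathbf 1[a=0]-\mathbf 1[k\in F,\ a=\lambda_k].$$

It follows that $\kappa(i,i')=\sum_{S\subseteq F}(-1)^{|S|}\mathbf 1[\lambda_S\in\mathcal D]$, where $\lambda_S$ is $\lambda$ with the coordinates outside $S$ set to zero.

If $F=\emptyset$, this sum is $1$. Otherwise it vanishes when $\lambda\in\mathcal D$, and its magnitude is always at most $2^l$. The $\lambda_k$ are independent, and $\Pr(\lambda_k\ge t)\le2^{1-t}$ for every real $t$. Therefore $\Pr(\lambda\notin\mathcal D)\le2^l\sum_{z\in\mathcal Z}2^{-|z|}$. Now apply (4). $\square$

**Upper bound in Theorem 3.2(b).** Let $T=\lfloor K^{1/\nu}\rfloor-1$ and $\Delta=\log(c/K)/(T+l)$. For each $a\in\mathbb N^l$ with $|a|=T$, use the vector $b=(\lfloor\Delta(a_k+1)\rfloor)_k$. This gives at most $(T+1)^\nu\le K$ blocks, each of size at most $c/K$.

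If $\sum_k\lfloor y_k/\Delta\rfloor\le T$, then $y\in\mathcal D$. We may therefore take $\mathcal Z=\{\Delta a:a\in\mathbb N^l,\ |a|=T+1\}$. This set has at most $(T+2)^\nu\le2^\nu K$ elements. Since $T+l\ge K^{1/\nu}$, each element satisfies

$$2^{-|z|}=\frac Kc\,2^{\nu\Delta}\le\frac Kc\,c^{\nu K^{-1/\nu}}.$$

Lemma B.2 gives the bound. $\square$

**Upper bound in Theorem 3.2(a).** Let $\rho=K/L^\nu$. If $\rho<8^l$, part (b) with $\lfloor L^\nu\rfloor$ blocks gives $O(L^{2\nu}/c)$, as required.

Otherwise, let $q$ be the largest power of two with $4^\nu q^l\le\rho$. Then $q\ge2$ and $2\rho\le q^{4l}$. Let $T$ be the largest integer with $c_1:=(2T)^\nu q^T\le c$. Then

$$1\le T\le L/\log q\le4lL/\log(2\rho).$$

Average $p=\lfloor c/c_1\rfloor$ independent copies of THCS. Maximality of $T$ gives $p\le2^\nu q$, so the number of blocks is at most $2^\nu q(2Tq)^\nu\le\rho L^\nu=K$. Since $p\ge c/(2c_1)$, the variance is at most $2(8T^2)^\nu\|u\|_2^2/c$. $\square$

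### B.3 Lower bounds for arbitrary blocks

Let all modes have size $n$, so that $d=n^l$. Draw $i$ uniformly from $[n]^l$, and then put

$$u=\sum_{S\subseteq[l]}n^{-|S|/2}\ \Gamma_S\otimes e_{i_{S^c}}.\tag{6}$$

Here the $\Gamma_S$ are independent standard Gaussian tensors on the modes in $S$, and $e_{i_{S^c}}=\bigotimes_{k\notin S}e_{i_k}$. Thus every subtensor through $i$ receives noise of expected energy one, and $\mathbb E\|u\|_2^2=2^l$.

For fixed matrices, the *Bayes risk* is the least mean squared error with which $u_i$ can be estimated from $i$ and the sketch. Suppose that every fixed family of at most $K$ blocks of total size at most $c$ has Bayes risk at least $b$. Conditioning on the randomness of the sketch then gives $V(K,c)\ge2^{-l}b$.

Fix such a family, with shapes $(m_{j1},\dots,m_{jl})$ and sizes $c_j$. A *splitting* $a$ is a partition of its blocks into sets $J_0^a,J_1^a,\dots,J_l^a$. For $k\in[l]$ define

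$$D_k^a=1+\sum_{j\in J_k^a}m_{jk},\qquad E_k^a=\sum_{j\in J_0^a}m_{jk},\qquad c^a=\sum_{j\in J_0^a}c_j.$$

**Lemma B.3.** *Let $c\le d/4$. Consider $M$ splittings that satisfy $D_k^a-1\le n/(4l)$ for all $a$ and $k$. Then the Bayes risk is at least $M^2/(8\Lambda)$, where*

$$\Lambda=\sum_{a,a'}\prod_k\min(D_k^a,D_k^{a'})+\sum_ac^a+\sum_{a\ne a'}\prod_k\min(E_k^a,E_k^{a'}).\tag{7}$$

*Proof.* Let $U_{jk}\subseteq\mathbb R^n$ be the row space of the $k$th matrix of block $j$. The sketch reveals exactly the projection of $u$ onto $W=\sum_jU_{j1}\otimes\dots\otimes U_{jl}$.

Given $i$, the vector $u$ is centered Gaussian. The best estimator of $u_i$ is therefore $\langle z^{(i)},u\rangle$ for some $z^{(i)}\in W$. By (6), its error is

$$\mathcal R_i=\sum_Sn^{-|S|}\,\|(e_i-z^{(i)})|_S\|^2,$$

where $|_S$ denotes the subtensor through $i$ with free modes $S$.

Suppose that $\xi\in W^\perp$ is written as $\xi=\sum_Sy_S\otimes e_{i_{S^c}}$. By Cauchy–Schwarz,

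$$\langle\xi,e_i\rangle=\langle\xi,e_i-z^{(i)}\rangle\le\mathcal R_i^{1/2}\Big(\sum_Sn^{|S|}\|y_S\|^2\Big)^{1/2}.\tag{8}$$

We now construct $\xi$. Let $P_k^a$ be the orthogonal projection onto $\sum_{j\in J_k^a}U_{jk}$, and let $\Pi^a=\bigotimes_k(I-P_k^a)$. The projection $\Pi^a$ annihilates the row space of every block outside $J_0^a$. Let $Z^a$ be the orthogonal projection onto

$$\Pi^aW=\sum_{j\in J_0^a}\bigotimes_k(I-P_k^a)U_{jk}.$$

Its rank is at most $c^a$. The operator $\Pi^a-Z^a$ projects onto the orthogonal complement of $\Pi^aW$ inside the range of $\Pi^a$, and this complement lies in $W^\perp$. We take

$$\xi=\sum_a(\Pi^a-Z^a)e_i.$$

Averaging over $i$ gives

$$\mathbb E_i\langle\xi,e_i\rangle=\frac1d\sum_a(\operatorname{tr}\Pi^a-\operatorname{tr}Z^a)\ge M\Big(\big(1-\tfrac1{4l}\big)^l-\tfrac14\Big)\ge\frac M2.\tag{9}$$

Expanding $\Pi^a$, we may use

$$y_S=(-1)^{|S|}\sum_a\bigotimes_{k\in S}P_k^ae_{i_k}-\mathbf 1[S=[l]]\sum_aZ^ae_i.$$

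The coordinates of $i$ are independent and uniform, so

$$\mathbb E_i\sum_Sn^{|S|}\|y_S\|^2\le2\sum_{a,a'}\Big(\prod_k\big(1+\operatorname{tr}P_k^aP_k^{a'}\big)+\operatorname{tr}Z^aZ^{a'}\Big).\tag{10}$$

The trace of a product of two orthogonal projections is nonnegative and at most the smaller rank. Hence $1+\operatorname{tr}P_k^aP_k^{a'}\le\min(D_k^a,D_k^{a'})$ and $\operatorname{tr}Z^aZ^a\le c^a$.

Moreover, $Z^a\preceq\bigotimes_k\tilde P_k^a$, where $\tilde P_k^a$ projects onto $\sum_{j\in J_0^a}(I-P_k^a)U_{jk}$ and has rank at most $E_k^a$. This gives $\operatorname{tr}Z^aZ^{a'}\le\prod_k\min(E_k^a,E_k^{a'})$.

So (10) is at most $2\Lambda$. Average (8) over $i$, and apply Cauchy–Schwarz and (9). The result is $M^2/4\le2\Lambda\,\mathbb E_i\mathcal R_i$. $\square$

The single splitting that puts all blocks in $J_0$ has $\Lambda\le1+c$. Hence

$$V(K,c)=\Omega(1/c)\qquad\text{whenever }1\le c\le d/4.\tag{11}$$

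To go further, we find many splittings with small cross terms in (7).

**Lemma B.4.** *There are constants $0<\delta<1$ and $R_0\ge3$, depending only on $l$, with the following property. Let $T\ge1$ be an integer, let $M=T^\nu$ and $R\ge R_0$, and suppose that $T\log R\le\delta\log\min(c,d/c)$.*

1. *If $K\le\delta MR$, then $V(K,c)=\Omega(M^2/c)$.*
2. *If $K\le\delta M$, then $V(K,c)=\Omega(M^2R^l/c)$.*

*Proof.* Fix the blocks. The constants $C_1,C_2,C_3$ below depend only on $l$.

*Step 1: a grid of shapes.* Put $N=c/(MR^l)$ and $Q=R^{l(l+2)}$. Let

$$\mathcal X=\Big\{a\in\mathbb Z^l:\ \sum_ka_k=0,\ \ 0\le a_k<T\text{ for }k<l\Big\},\qquad x_k(a)=N^{1/l}Q^{a_k}.$$

Then $|\mathcal X|=M$ and $\prod_kx_k(a)=N$. Also $|\log x_k(a)-\frac1l\log c|=O(T\log R)$. For small enough $\delta$, the hypothesis therefore gives

$$1\le x_k(a)\le\frac n{4lR},\qquad c\le\frac d4.\tag{12}$$

Distinct points of $\mathcal X$ have $\ell_1$ distance at least $2$. So, for each $a$,

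$$\sum_{a'\ne a}\prod_k\min(x_k(a),x_k(a'))=N\sum_{a'\ne a}Q^{-\|a-a'\|_1/2}\le\frac{C_1N}{Q}.\tag{13}$$

*Step 2: each block affects few grid points.* Put $\omega_j=Mc_j/c$, so that $\sum_j\omega_j\le M$. Put

$$\mu_j(a)=\min\Big\{1,\frac{m_{j1}}{x_1(a)},\dots,\frac{m_{jl}}{x_l(a)}\Big\}.$$

Suppose that $\mu_j(a)\ge t$, where $0<t\le1$. Then $a_k\le\beta_k:=\log_Q\big(m_{jk}/(tN^{1/l})\big)$ for all $k$. The $\beta_k$ sum to $\beta=\log_Q(\omega_jR^lt^{-l})$ and the $a_k$ sum to zero, so $a_k\in[\beta_k-\beta,\beta_k]$. With $\log^+=\max(0,\log)$, the number of such $a$ is at most

$$\big(2+\log_Q^+\omega_j+l\log(1/t)\big)^\nu.$$

Integrating over $t\in(0,1]$ gives $\sum_a\mu_j(a)=O\big((1+\log_Q^+\omega_j)^\nu\big)$.

Call block $j$ *small* if $\omega_j\le R$, and *large* otherwise. For a small block, $\sum_a\mu_j(a)\le C_2$. For a large block, $\sum_a\mu_j(a)\le\omega_j/8$, provided that $R_0$ is large enough.

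By two applications of Markov's inequality, there is a set $\mathcal X'\subseteq\mathcal X$ of at least $M/2$ points on which

$$\sum_{j\text{ large}}\mu_j(a)<\frac12,\qquad\sum_j\mu_j(a)<B:=\frac12+\frac{4C_2K}{M}.$$

Take $\delta\le1/(8C_2)$. Then $1+B\le R$ in both parts of the lemma, and $B\le1$ in part 2.

*Step 3: the splittings.* For $a\in\mathcal X'$, let $J_0^a=\{j:\mu_j(a)=1\}$. Put every other block into a set $J_k^a$ for which $\mu_j(a)=m_{jk}/x_k(a)$. By (12),

$$D_k^a\le(1+B)\,x_k(a)\le\frac{n}{4l}.$$

Also, $J_0^a$ has fewer than $B$ members, and they are all small. Lemma B.3 applies and gives Bayes risk at least $M^2/(32\Lambda)$.

*Step 4: bounding $\Lambda$.* In part 2, every $J_0^a$ is empty. By (13), $\Lambda\le2^l(1+C_1)MN=O(c/R^l)$, which proves part 2.

In part 1, the first sum in (7) is at most $R^l(1+C_1)MN=O(c)$. If $j\in J_0^a$, then $m_{jk}\ge x_k(a)$ for all $k$, while $c_j\le R^{l+1}N$. Hence

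$$x_k(a)\le m_{jk}\le R^{l+1}x_k(a)\qquad\text{for all }k.$$

Since $R^{l+1}<Q$, these inequalities determine $a$. The sets $J_0^a$ are thus disjoint, and the second sum in (7) is at most $c$.

Finally, $E_k^a\le R^{l+2}x_k(a)$. By (13), the third sum is at most $R^{l(l+2)}MC_1N/Q\le C_1c$. So $\Lambda=O(c)$, which proves part 1. $\square$

**Lower bound in Theorem 3.2(a).** The hypothesis gives $\log\min(c,d/c)\ge\eta L$. Put $\rho=K/L^\nu$ and $\lambda=\log(2\rho)\ge1$. Let $\epsilon>0$ be a small constant depending on $l$ and $\eta$.

If $\epsilon L/\lambda<1$, the claim follows from (11). Otherwise, take

$$T=\lfloor\epsilon L/\lambda\rfloor,\qquad R=\max\{R_0,\ K/(\delta T^\nu)\}.$$

Since $K/T^\nu\le\rho(2\lambda/\epsilon)^\nu$, we have $\log R=O(\lambda+\log(1/\epsilon))$. Therefore $T\log R=O(\epsilon(1+\log(1/\epsilon))L)$, which is at most $\delta\eta L$ for small $\epsilon$. Part 1 of Lemma B.4 gives $V(K,c)=\Omega((L/\lambda)^{2\nu}/c)$. $\square$

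**Lower bound in Theorem 3.2(b).** Take $T=\lceil(K/\delta)^{1/\nu}\rceil$ and $R=c^{\delta\eta/T}$. If $R\ge R_0$, part 2 of Lemma B.4 gives the claim.

If $R<R_0$, then $L/K^{1/\nu}=O(1)$, so it suffices to show that $V(K,c)=\Omega(L^{2\nu}/c)$. This follows from part (a), because $V(K,c)\ge V(\lceil L^\nu\rceil,c)$. $\square$

### B.4 A constant number of blocks

**Proof of Theorem 3.3.** Write $\theta=\theta_l(K)$.

*Lower bound.* Fix the blocks. Each has size at most $c$, so there are probability vectors $p_j$ with $m_{jk}\le c^{p_{jk}}$. If there are fewer than $K$ blocks, choose the remaining $p_j$ arbitrarily. Some partition satisfies $\sum_k\max_{j\in J_k}p_{jk}\le\theta$. Use it as the only splitting in Lemma B.3, with $J_0=\emptyset$. The hypotheses hold because $c\le n/(4l)$, and $\Lambda\le(K+1)^lc^\theta$.

*Upper bound.* Since $V\le1$, we may assume that $c>K$. Take optimal vectors $p_j$, and put $\Delta=\log(c/K)$ and $b_{jk}=\lfloor\Delta p_{jk}\rfloor$ in Lemma B.2. If $y\notin\mathcal D$, then for each $j$ there is a $k$ with $y_k\ge\Delta p_{jk}$. These choices define a partition of $[K]$. We may therefore let $\mathcal Z$ consist of the vectors $(\Delta\max_{j\in J_k}p_{jk})_k$ over all $l^K$ partitions. This gives $V(K,c)\le8^ll^K(c/K)^{-\theta}$.

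*Special cases.* We have $\theta_l(1)=\max_p\min_kp_k=1/l$. For $l=2$, write $p_j=(t_j,1-t_j)$ with $0=t_0\le t_1\le\dots\le t_K\le t_{K+1}=1$. Enlarging $J_1$ to the initial segment that ends at its largest element does not increase the sum. The inner minimum is therefore $1-\max_{0\le j\le K}(t_{j+1}-t_j)$. Its largest value is $K/(K+1)$, attained at equal gaps. $\square$

### B.5 THCS of tensor operations

**Proof of Lemma 4.1.** On pairs of indices, define each hash function as the sum of the two given hash functions, and each sign function as the product of the two given sign functions. Two distinct pairs differ in at least one component. Conditioning on the function of the other component shows that the new functions are uniform and pairwise independent.

By (2), every $\pi_j$ is then the sum of its two counterparts, and every $s\sigma_j$ is the product of its two counterparts. So each table in (3) is a convolution over $G^T$. The fast Walsh–Hadamard transform computes it in $O(q^T\log q^T)$ operations. $\square$

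**Proof of Lemma 4.2.** Multiplying a free mode by a matrix commutes with summing over the contracted indices. Apply this to each block from part 1 of Theorem 3.1. $\square$

**Proof of Lemma 4.3.** A block with matrices $A_k$, shape $(m_1,\dots,m_l)$ and size $c_j$ equals $\mathcal G\times_1(A_1U_1)\cdots\times_l(A_lU_l)$. Forming the factors $A_kU_k$ takes $O(nr+c_jr)$ operations.

Order the modes so that $m_1\le\dots\le m_l$, and apply the factors in this order. After $t$ steps the tensor has $S_t=m_1\cdots m_t\,r^{l-t}$ entries. The ratios $S_t/S_{t-1}=m_t/r$ are nondecreasing, so $S_t\le\max(S_0,S_l)=\max(r^l,c_j)$. Step $t$ takes $O(rS_t)$ operations. Summing over the steps and the blocks proves the bound. $\square$
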